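# A SHORT CONVERGENCE PROOF FOR CYCLIC AND ALMOST CYCLIC BACKPROPAGATION WITH PENALTY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Wu and Zurada stated a theorem on the boundedness and the weak and strong convergence of cyclic and almost cyclic backpropagation with weight decay (CBP-P and ACBP-P). This paper gives a short, self-contained proof for both algorithms at once. The mean value theorem yields one inequality, valid for any block of consecutive training cycles. Single cycles then show that the error converges, and longer blocks show that its gradient tends to zero. The printed theorem is false without two repairs: a factor in the penalty term must be corrected, and boundedness conditions used tacitly in the original proof must be assumed. Counterexamples are given for both points. The repaired theorem is proved in full and also covers networks with linear output.

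*Keywords:* Weight decay, Backpropagation, Cyclic, Almost cyclic, Convergence

## 1. Introduction

Incremental backpropagation changes the weights of a network after each training sample. Learning is *cyclic* when the samples always come in the same order, and *almost cyclic* when they are reordered in every cycle. Weight decay adds a quadratic penalty to the error. Theorem 3.1 of Wang, Wu and Zurada [1] makes three assertions about these algorithms. The weights stay bounded. The gradient of the error tends to zero (*weak convergence*). Under a condition on the stationary set, the weights have a limit (*strong convergence*). The proof in [1] uses nine lemmas and expands the error layer by layer.

Shorter routes to weak convergence come from optimization theory, where Mangasarian and Solodov [2] had already proved that accumulation points of backpropagation are stationary. For an error function $E$ and learning rates $\eta_m$, the usual argument has three stages:

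- estimate the change of $E$ over one cycle;
- deduce $\sum_m\eta_m\|\nabla E\|^2<\infty$, so that the lower limit of $\|\nabla E\|$ is zero;
- estimate how fast the iterates or gradients can move, and use this to exclude oscillation.

Bertsekas and Tsitsiklis [3] and Li, Milzarek and Qiu [4, Proposition 3.3] carry out the last stage by studying excursions of the gradient norm between two levels. Orabona [5] simplifies the argument of [3] through a lemma on sequences. Results of that kind also appear in [1, Lemma 2], [6, Theorem 2.1] and, recently, [7, Lemma 2.2]. Bottou, Curtis and Nocedal [8] instead make a second expansion, of $\|\nabla E\|^2$, under additional smoothness.

The method closest to the present one is the time-window analysis of stochastic approximation, as in Tadić [9] and Qiu, Ma and Milzarek [10]. It groups steps until their learning rates add up to a prescribed amount. Descent over such a window is then proved up to a noise term, which is controlled separately. These works treat more general problems, and the comparison here concerns only the theorem of [1].

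The main points of this paper are the following.

*1) Weak convergence follows from a single inequality.*

Over any block of whole cycles whose learning rates add up to $\tau$,

$$E(\text{end})\le E(\text{start})-\tau\|\nabla E(\text{start})\|^2+K\tau^2 .$$

This is no harder to prove than the one-cycle estimate, and it has no separate noise term. Because it holds for every block length, it can be used twice. With one cycle, it shows that $E$ converges. With $\tau$ close to $\varepsilon$, it then gives $\limsup\|\nabla E\|^2\le K\varepsilon$. The series $\sum_m\eta_m\|\nabla E\|^2$, the lower limit and the oscillation argument all drop out.

*2) The proof is self-contained and treats both algorithms together.*

Its tools are the mean value theorem, the convergence of monotone sequences and the Bolzano–Weierstrass theorem. Several ideas are borrowed. Windows are those of [9, 10] and their predecessors. The passage from convergent values to vanishing gradients is a discrete form of Barbălat's argument [11]. Lemma 1 is the convex-combination argument of [1]. The proof of strong convergence is Ostrowski's argument on limit sets [12], in the coordinatewise form of [13]. The contribution lies in deriving the block inequality directly from the sample updates and using it at both scales.

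*3) The statement is repaired.*

The penalty in the updates of [1] differs by a factor from the penalty in its error function. Moreover, Lipschitz continuity of the derivatives of the activation functions does not imply the bounds that [1] attributes to it. The theorem below assumes no more than the original proof uses. It also covers the linear output used in the second experiment of [1].

Section 2 describes the algorithms and Section 3 states the theorem. Section 4 gives the counterexamples, and Section 5 concludes. The complete proof is in the Appendix.

## 2. Algorithm Description

Consider a network with $p$ inputs, $n$ hidden units and one output, trained on samples $(\mathbf x^j,O^j)\in\mathbb R^p\times\mathbb R$, $0\le j<J$. Its weight vector $\mathbf w\in\mathbb R^{n(p+1)}$ consists of the output weights $\mathbf u\in\mathbb R^n$ and the rows $\mathbf v_1,\dots,\mathbf v_n$ of the hidden weight matrix $\mathbf V$. Let $g$ and $f$ be the hidden and output activation functions, and let $G$ apply $g$ to each coordinate. For a penalty coefficient $\lambda>0$, put $f_j(t)=\frac12(O^j-f(t))^2$ and

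$$E_j(\mathbf w)=f_j\big(\mathbf u\cdot G(\mathbf V\mathbf x^j)\big)+\lambda\|\mathbf w\|^2,\qquad E=\sum_{j=0}^{J-1}E_j. \tag{1}$$

Cycle $m$ consists of the steps $k$ with $mJ\le k<(m+1)J$. Each of these steps uses the learning rate $\alpha_k=\eta_m$ and one sample $j_k$:

$$\mathbf w^{k+1}=\mathbf w^k-\alpha_k\nabla E_{j_k}(\mathbf w^k). \tag{2}$$

With $G^k=G(\mathbf V^k\mathbf x^{j_k})$ and $\delta_k=f_{j_k}'(\mathbf u^k\cdot G^k)$, this is the update rule of [1]:

$$\mathbf u^{k+1}=(1-2\lambda\alpha_k)\mathbf u^k-\alpha_k\delta_kG^k, \tag{3}$$

$$\mathbf v_i^{k+1}=(1-2\lambda\alpha_k)\mathbf v_i^k-\alpha_k\delta_k\,u_i^k\,g'(\mathbf v_i^k\cdot\mathbf x^{j_k})\,\mathbf x^{j_k}. \tag{4}$$

### 2.1. Cyclic Learning (CBP-P)

In every cycle, $j_k$ takes the values $0,1,\dots,J-1$ in this order.

### 2.2. Almost Cyclic Learning (ACBP-P)

In every cycle, $j_k$ runs through some permutation of $0,1,\dots,J-1$. The results hold for every sequence of permutations, so CBP-P is a special case.

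## 3. Summary of Main Results

Let $\Omega_0=\{\mathbf w:\nabla E(\mathbf w)=0\}$, and let $\Omega_{0,s}$ be the set of $s$-th coordinates of its points. The assumptions listed in [1] are:

**(A1)** $g'$ and $f'$ are Lipschitz continuous on $\mathbb R$.

**(A2)** $\eta_m>0$, $\sum_m\eta_m=\infty$ and $\sum_m\eta_m^2<\infty$.

**(A3)** Each $\Omega_{0,s}$ has empty interior in $\mathbb R$.

One further condition is used, and only for boundedness:

**(A0)** $g$ is bounded, and at least one of the following holds: (a) $f$ is bounded; (b) $f(t)=t$; (c) $\sup_k\|\delta_kG^k\|<\infty$.

**Theorem 3.1.** *Assume (A1) and (A2). Let $\{\mathbf w^k\}$ be generated by CBP-P or ACBP-P from any initial weight. Under (A0),*

$$\sup_k\|\mathbf w^k\|<\infty. \tag{5}$$

*Whenever (5) holds, with or without (A0),*

$$\lim_{k\to\infty}\|\nabla E(\mathbf w^k)\|=0. \tag{6}$$

*If (5) and (A3) hold, there is a point $\mathbf w^*\in\Omega_0$, necessarily unique, with*

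$$\lim_{k\to\infty}\mathbf w^k=\mathbf w^*. \tag{7}$$

**Remark.** This is Theorem 3.1 of [1] with two repairs.

First, each of the $J$ updates in a cycle contains the term $2\lambda\mathbf w$. The function being minimized therefore has the penalty $J\lambda\|\mathbf w\|^2$, as in (1), whereas Eq. (3) of [1] has $\lambda\|\mathbf w\|^2$. One may instead keep that error function and put $\lambda/J$ in the updates. This reading is also covered, since $\lambda>0$ is arbitrary.

Second, (A0) is not listed in [1], but it is used there. Boundedness of $g$ is used in Eq. (79) of [1]. Condition (c) is contained in the assertion, made before Eq. (39) of [1], that the constant $A_2$ is finite. Both are said to follow from (A1), and neither does. Case (c) is kept so that everything covered by the original proof remains covered. Cases (a) and (b) can be checked before training and assume nothing about the iterates.

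## 4. Examples

The following examples satisfy (A1) and (A2) and contradict the printed statement. They play no part in the proof of Theorem 3.1.

### 4.1. Example 1: The penalty factor

Take $J\ge2$, $f(t)=g(t)=1/(1+e^{-t})$, all $O^j=1$, and any learning rates satisfying (A2). The error function printed in [1] is $\widetilde E=E-(J-1)\lambda\|\mathbf w\|^2$.

Theorem 3.1 gives $\nabla E(\mathbf w^k)\to0$. If also $\nabla\widetilde E(\mathbf w^k)\to0$, subtraction would give $\mathbf w^k\to0$, and hence $\nabla E(0)=0$. However,

$$\frac{\partial E}{\partial u_i}(0)=J\,(f(0)-1)\,f'(0)\,g(0)=-\frac J{16}.$$

So weak convergence for $\widetilde E$ fails from every initial weight.

### 4.2. Example 2: The condition on $g$ cannot be dropped

Take $n=p=J=1$, $x^0=1$, $\lambda=\frac12$ and $\eta_m=1/(m+1)$. Let $g(t)=t$, $f(t)=\sin(2\pi t)/(2\pi)$, $O^0=2$ and $u^0=v^0=1$. Then $f$ is bounded, and $f_0'=-2$ at every integer. If $u^m=v^m=m+1$, then (3) and (4) give

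$$u^{m+1}=v^{m+1}=(1+\eta_m)(m+1)=m+2 .$$

By induction, the weights are unbounded.

### 4.3. Example 3: Boundedness of $g$ alone is not enough

Keep $n,p,J,x^0,\lambda$ and $\eta_m$ from Example 2. Let $g\equiv1$, $f(t)=t^2$, $O^0=0$ and $u^0=2$. Then

$$u^{m+1}=u^m\left(1-\frac{1+2(u^m)^2}{m+1}\right).$$

If $|u^m|\ge2^{m+1}$, the fraction is at least $3$, so $|u^{m+1}|\ge2^{m+2}$. Again the weights are unbounded.

## 5. Conclusions

Once its statement is repaired, the convergence theorem for CBP-P and ACBP-P has a short elementary proof. Weight decay bounds the output weights and then the hidden weights. One inequality over blocks of cycles gives both the convergence of the error and the vanishing of its gradient. The order of the samples enters only through the fact that each sample occurs once per cycle.

## Appendix

Assumptions (A1) and (A2) are in force throughout. In particular, $\alpha_k\to0$.

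### A. Boundedness

**Lemma 1.** *If $a_k\ge0$ and $a_{k+1}\le(1-2\lambda\alpha_k)a_k+\alpha_kM$ for some constant $M$ and all large $k$, then $\{a_k\}$ is bounded.*

*Proof.* For large $k$, the right side is a convex combination of $a_k$ and $M/(2\lambda)$. Hence $\max\{a_k,M/(2\lambda)\}$ is eventually nonincreasing. ∎

**Proof of (5).** A bounded function $h$ whose derivative has Lipschitz constant $\Lambda$ has a bounded derivative, because the mean value theorem gives $|h'(t)|\le|h(t+1)-h(t)|+\Lambda$. Thus $g'$ is bounded, as is $G^k$. In case (a), each $f_j'=(f-O^j)f'$ is bounded for the same reason, so (c) holds.

In case (c), Lemma 1 applies to $\|\mathbf u^k\|$ by (3). In case (b), Eq. (3) reads

$$\mathbf u^{k+1}=\big[(1-2\lambda\alpha_k)I-\alpha_kG^k(G^k)^T\big]\mathbf u^k+\alpha_kO^{j_k}G^k .$$

For large $k$, the symmetric matrix in brackets has its eigenvalues in $[0,1-2\lambda\alpha_k]$, so Lemma 1 applies again.

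In all cases $\mathbf u^k$ is bounded. So is $\delta_k=f'_{j_k}(\mathbf u^k\cdot G^k)$, by continuity of the $f_j'$. By (4), Lemma 1 now applies to each $\|\mathbf v_i^k\|$. ∎

### B. Weak and Strong Convergence

Assume (5), and fix a closed ball containing all the iterates. The gradients $\nabla E_j$ and $\nabla E$ are built by sums, products and compositions from functions that are Lipschitz on bounded sets. Let $L$ bound their norms and their Lipschitz constants on the ball. By (2),

$$\|\mathbf w^{k+1}-\mathbf w^k\|\le L\alpha_k. \tag{8}$$

**Lemma 2.** *Let $K=2J^2L^3$. For any $l>m$, with $\tau=\eta_m+\dots+\eta_{l-1}$,*

$$E(\mathbf w^{lJ})\le E(\mathbf w^{mJ})-\tau\|\nabla E(\mathbf w^{mJ})\|^2+K\tau^2. \tag{9}$$

*Proof.* Put $\mathbf z=\mathbf w^{mJ}$, and let sums run over $mJ\le k<lJ$. Each sample occurs once per cycle, so

$$\sum_k\alpha_k=J\tau,\qquad\sum_k\alpha_k\nabla E_{j_k}(\mathbf z)=\tau\nabla E(\mathbf z). \tag{10}$$

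By the mean value theorem and (2), some point $\boldsymbol\xi$ on the segment from $\mathbf z$ to $\mathbf w^{lJ}$ satisfies

$$E(\mathbf w^{lJ})-E(\mathbf z)=-\sum_k\alpha_k\,\nabla E(\boldsymbol\xi)\cdot\nabla E_{j_k}(\mathbf w^k).$$

By (8), the points $\mathbf w^{mJ},\dots,\mathbf w^{lJ}$, and hence $\boldsymbol\xi$, lie within $JL\tau$ of $\mathbf z$. Replace $\boldsymbol\xi$ and every $\mathbf w^k$ by $\mathbf z$ on the right side. Each inner product changes by at most $2L^2\cdot JL\tau$, so the right side changes by at most $K\tau^2$. By (10), it becomes $-\tau\|\nabla E(\mathbf z)\|^2$. ∎

**Proof of (6).** Write $e_m=E(\mathbf w^{mJ})$. By (9) with $l=m+1$, the nonnegative sequence $e_m+K\sum_{i\ge m}\eta_i^2$ is nonincreasing. Hence $e_m$ converges.

Fix $\varepsilon>0$. Since $\sum_i\eta_i=\infty$, there is a least $l(m)>m$ with $\tau_m:=\eta_m+\dots+\eta_{l(m)-1}\ge\varepsilon$. Since $\eta_i\to0$, we have $\tau_m\to\varepsilon$. By (9) with $l=l(m)$,

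$$\|\nabla E(\mathbf w^{mJ})\|^2\le\frac{e_m-e_{l(m)}}{\tau_m}+K\tau_m\longrightarrow K\varepsilon .$$

As $\varepsilon$ is arbitrary, $\nabla E(\mathbf w^{mJ})\to0$. For any step $k$ of cycle $m$, (8) gives $\|\nabla E(\mathbf w^k)-\nabla E(\mathbf w^{mJ})\|\le JL^2\eta_m$, and (6) follows. ∎

**Proof of (7).** Fix a coordinate $s$, and suppose $\liminf_k w_s^k<c<\limsup_k w_s^k$. Then $w_s^k\le c<w_s^{k+1}$ for infinitely many $k$, and along these indices $w_s^k\to c$ by (8). By (5), a subsequence of the corresponding $\mathbf w^k$ converges. Its limit lies in $\Omega_0$ by (6), so $c\in\Omega_{0,s}$.

Thus $\Omega_{0,s}$ contains the open interval between the lower and upper limits of $w_s^k$. By (A3), this interval is empty. Every coordinate therefore converges, and the limit $\mathbf w^*$ lies in $\Omega_0$ by (6). ∎
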